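# Adapting as Little as Possible: The Cost of Self-Adaptation in Optimistically Universal Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Hanneke showed that a learner which keeps reading its unlabeled test data can be universally consistent under every stochastic process that admits universal consistency, and that a learner which fixes its predictor after training cannot. We determine how much of the test data must be used. The learner sees every test point and is charged for those it retains. On an uncountable Polish space, an optimistically universal rule retaining $O(q(T))$ of the first $T$ points exists if and only if $q(T)=\Omega(\log T\cdot\log^{(r)}T)$ for some fixed $r$, where $\log^{(r)}$ is the $r$-fold iterated logarithm. Thus $\log T\cdot\log\log\log T$ points are enough, and $\log T\cdot\log^* T$ points are not. For deterministic rules the threshold is linear in $T$. We also show that the number of revisions of the predictor may grow arbitrarily slowly with the training sample size, but cannot remain bounded.

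## 1. Introduction

A predictor is usually trained once and then left alone. For i.i.d. data this costs nothing in the limit, because the training sample eventually represents the future. For general stochastic processes, Hanneke (2021) found that it does have a cost. He calls a rule *optimistically universal* if it is consistent for all target functions under every process for which some rule is. He proved that no *inductive* rule, whose predictor is fixed after training, has this property. He also constructed a *self-adaptive* rule that has it. Such a rule receives no further labels, but may adjust its predictor using the test points.

These theorems describe two extremes: the first forbids all use of past test data, and the rule in the second keeps all of it. We ask how far each theorem can be pushed toward the other, and find exactly where they meet.

The answer comes from the following trade-off. Under a learnable process, relative frequencies need not converge. A region can be important because of bursts that occur in very few of the intervals $(2^{j-1},2^j]$. Watching every interval costs about $\log T$ points. The learner must also avoid raising infinitely many false alarms, which calls for about $\log j$ confirming observations in interval $j$. It can collect these in stages, entering a costly stage only after a cheaper one succeeds. Each extra stage replaces the overhead by its logarithm, but uses up part of the burst, so only a bounded number of stages is available. Our main lower bound shows that no rule, whatever its design, escapes this trade-off.

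### 1.1 Formal Definitions

We use the setting of Hanneke (2021). The instance space $\mathcal X$ is separable and metrizable. The loss $\ell$ is a measurable, separable near-metric on $\mathcal Y$: it is symmetric, vanishes exactly on the diagonal, and satisfies $\ell(y_1,y_2)\le c\,(\ell(y_1,y_3)+\ell(y_3,y_2))$ for a constant $c\ge1$. We assume $0<\bar\ell:=\sup\ell<\infty$. The data are a process $\mathbb X=\{X_t\}_{t\ge1}$ with labels $Y_t=f^\star(X_t)$, where the target $f^\star$ is measurable. Put
$$\hat\mu_{\mathbb X}(g)=\limsup_{T\to\infty}\frac1T\sum_{t=1}^Tg(X_t),\qquad \hat\mu_{\mathbb X}(A)=\hat\mu_{\mathbb X}(\mathbf 1_A).$$
The class $\mathcal C_1$ consists of the processes with $\mathbb E[\hat\mu_{\mathbb X}(A_k)]\to0$ for every sequence of Borel sets $A_k\downarrow\emptyset$.

We write $\log x=\log_2\max\{x,2\}$, and $\log^{(r)}$ for its $r$-fold iterate. The least $r$ with $\log^{(r)}x=1$ is $\log^*x$. For $j\ge 1$, *scale* $j$ is the set of times $I_j=\{2^{j-1}+1,\dots,2^j\}$.

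**Definition 1.** A *self-adaptive rule* has a random seed $\xi$, independent of the data, and one *run* for each training size $n\ge1$. Run $n$ keeps a list $M_{n,t}$, which is empty at $t=n$. Its *state* is $S_{n,t}=(\xi,X_{1:n},Y_{1:n},M_{n,t})$.

At time $t>n$, the state $S_{n,t-1}$ determines a predictor $g_{n,t}:\mathcal X\to\mathcal Y$ and a *retention set* $R_{n,t}\subseteq\mathcal X$, through jointly measurable maps that may depend on $n$ and $t$. The run predicts $g_{n,t}(X_t)$ and appends $(t,X_t)$ to its list if $X_t\in R_{n,t}$. Its loss is
$$\hat{\mathcal L}_n=\limsup_{T\to\infty}\frac1T\sum_{t=n+1}^T\ell(g_{n,t}(X_t),Y_t).$$
The rule is *strongly universally consistent* under $\mathbb X$ if $\hat{\mathcal L}_n\to0$ almost surely for every target.

Taking $R_{n,t}=\mathcal X$ gives all self-adaptive rules in Hanneke's sense. Inductive rules have $R_{n,t}=\emptyset$ and $g_{n,t}$ constant in $t$. We use two results of Hanneke (2021).

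- **(H1)** (Theorems 5 and 7.) A process admits a strongly universally consistent self-adaptive rule if and only if it belongs to $\mathcal C_1$. One deterministic rule works for all these processes.
- **(H2)** (Lemma 24.) There is a countable set $\tilde{\mathcal F}$ of measurable functions such that $\inf_{f\in\tilde{\mathcal F}}\mathbb E[\hat\mu_{\mathbb X}(\ell(f,f^\star))]=0$ for every $\mathbb X\in\mathcal C_1$ and every target $f^\star$.

By (H1), a rule is optimistically universal exactly when it is strongly universally consistent throughout $\mathcal C_1$.

**Definition 2.** Let $N_n(T)$ be the length of $M_{n,T}$, and let $q:\mathbb N\to[1,\infty)$ be nondecreasing. A rule has *budget $q$* if $N_n(T)=O(q(T))$ almost surely, for every $n$, every $\mathbb X\in\mathcal C_1$ and every target. The implied constant may depend on all of these and on the sample path. A rule has *deterministic retention* if its retention sets do not depend on $\xi$. A *revision* of run $n$ is a time $t>n$ with $g_{n,t+1}\ne g_{n,t}$.

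The training data, the clock, randomness and computation are all free, and a point may be examined before it is retained. In particular, an algorithm with an arbitrarily large internal memory has budget $q$ if only $O(q(T))$ of the first $T$ points cause that memory to change. To simulate it, retain exactly those points.

### 1.2 Summary of the Main Results

In the following three theorems, $\mathcal X$ is an uncountable Polish space. Some such assumption is needed, since countable spaces admit optimistically universal inductive rules (Hanneke, 2021, Section 5.2).

**Theorem 3.** *An optimistically universal self-adaptive rule with budget $q$ exists if and only if*
$$\liminf_{T\to\infty}\frac{q(T)}{\log T\cdot\log^{(r)}T}>0\quad\text{for some }r\in\mathbb N.\tag{1}$$

So there is no smallest sufficient order of growth, and neither $\log T$ nor $\log T\cdot\log^*T$ suffices. Randomization is essential to every sublinear budget.

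**Theorem 4.** *An optimistically universal self-adaptive rule with deterministic retention and budget $q$ exists if and only if $\liminf_{T\to\infty}q(T)/T>0$.*

A rule could also keep all the test data and seldom act on it. Hanneke's impossibility theorem corresponds to the case $\kappa_n=0$ of the next result.

**Theorem 5.** *Let $\kappa_n$ be nonnegative integers. An optimistically universal self-adaptive rule whose run $n$ always makes at most $\kappa_n$ revisions exists if and only if $\kappa_n\to\infty$.*

One rule attains the upper bounds of Theorems 3 and 5 together, and it respects its budget on every input (Theorem 7). All three lower bounds hold even if $\hat{\mathcal L}_n$ is only required to vanish in probability.

### 1.3 Related Work

The closest results are Theorems 5 and 6 of Hanneke (2021), the two extremes described above. Later work settled optimistically universal online learning (Blanchard, 2022). It also treated unbounded losses (Blanchard, Cosson, and Hanneke, 2022), adversarial responses (Blanchard and Jaillet, 2023), bandit feedback (Blanchard, Hanneke, and Jaillet, 2023) and concept classes (Hanneke and Wang, 2024). Zhou et al. (2026) bound the recovery time of test-time adaptation in a gradient-oracle model. To our knowledge, the amount of test data needed for optimistic universality has not been studied before.

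Several of our tools have predecessors. Freezing a random sequence of density zero into the target function is the device behind Hanneke's impossibility theorem, which builds on Adams and Nobel (1998) and Nobel (1999). Our diagonal argument is related to the locking sequences of Blum and Blum (1975), and revisions are analogous to mind changes in inductive inference (Case and Smith, 1983). Our learning rule keeps Hanneke's strategy of retreating to a simpler predictor when the test data disagree with the training data. It compares successive predictors in the manner of Lepski (1991).

Jayaram, Woodruff, and Zhou (2024) proposed counting the state changes of a streaming algorithm. One stage of our detector is a subsampled counter of the kind used by Morris (1978) and Nelson and Yu (2022). Iterated logarithms governed by a number of adaptive rounds appear in the coin-tossing problems of Agarwal et al. (2017). Lemma 15 is a sequential form of the second-moment argument for sparse mixtures (Ingster, 1997).

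## 2. Existence of Optimistically Universal Rules with Small Budgets

We first construct a test that decides, up to a constant factor, whether a set has large upper frequency. The learning rule applies it to the sets on which candidate predictors disagree.

### 2.1 Detecting Frequent Sets

Fix $r\in\mathbb N$, a Borel set $A$ and $\delta>0$. Define
$$m_{r+1}(j)=j,\qquad m_l(j)=\lceil\ln(m_{l+1}(j)+1)\rceil,\qquad p_l(j)=\min\Big\{1,\frac{m_l(j)}{e^3\delta2^j}\Big\}\qquad(1\le l\le r).$$
Let $V_1,V_2,\dots$ be independent uniform variables on $[0,1]$. In each scale $j$, a counter starts afresh in stage 1. While in stage $l$, it *accepts* $X_t$ if $X_t\in A$ and $V_t\le p_l(j)$. The stage is complete after $m_l(j)$ acceptances, and the next stage then begins. After stage $r$, nothing more is accepted in that scale.

The *detector started at $n$* runs this counter on the scales lying entirely after time $n$, and retains the accepted points. It *fires*, and halts permanently, when either of two things happens:

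- the counter completes stage $r$;
- the total number of points it has retained exceeds $j(m_1(j)+r)$, where $j$ is the current scale.

Since $m_1(j)=O(\log^{(r)}j)$, it retains $O(\log T\cdot\log^{(r+1)}T)$ points by time $T$ on every input, with a constant depending only on $r$.

**Lemma 6.** *For any fixed sequence $\mathbf x$ in $\mathcal X$, the following hold with probability one.*

1. *If $\hat\mu_{\mathbf x}(A)<\delta$, then for all large $n$ the detector started at $n$ never fires.*
2. *If $\hat\mu_{\mathbf x}(A)>200r\delta$, then for every $n$ it fires.*

**Proof.** Consider the counter run on all scales. Its behavior is independent from one scale to another.

In case 1, every large scale $j$ has at most $\delta2^j$ points in $A$. Conditionally on when stage $l$ starts, a union bound shows that it is completed with probability at most
$$\big(e\,\delta2^jp_l/m_l\big)^{m_l}\le e^{-2m_l}\le m_{l+1}^{-2}.$$
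For $l=r$ this bound is $j^{-2}$, so stage $r$ is completed only finitely often.

For $l<r$, stage $l+1$ accepts at most $m_{l+1}$ points, and accepts none unless stage $l$ is completed. Its number of acceptances therefore has second moment at most 1. Let $W_j$ count the acceptances in stages $2,\dots,r$ of scale $j$. Then $\mathbb EW_j^2\le(r-1)^2$ for large $j$, and Kolmogorov's strong law gives $\sum_{j'\le j}W_{j'}\le rj$ for all large $j$. As $m_1$ is nondecreasing, at most $j(m_1(j)+r)$ points are accepted through scale $j$, for all large $j$. A detector started late enough thus never fires.

In case 2, infinitely many scales $j$ have more than $2re^3\delta2^j$ points in $A$. Otherwise, summing over scales would give $\hat\mu_{\mathbf x}(A)\le8re^3\delta<200r\delta$. For large $j$, the number of points of $A$ needed to complete all stages is a sum of geometric variables with total mean $re^3\delta2^j$. By Markov's inequality, stage $r$ is completed in each such scale with probability at least $1/2$. By independence, this happens infinitely often. ∎

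### 2.2 The Learning Rule

Let $\alpha_k=(2c)^{-k}$, $\delta_k=2^{-k}$ and $\varepsilon_k=\alpha_k\delta_k/(3c)$. Enumerate the pairs $(f,u)\in\tilde{\mathcal F}\times\mathbb N$. Let $h_{n,k}$ be the function in the first pair satisfying
$$\frac1s\sum_{t=1}^s\ell(f(X_t),Y_t)\le\varepsilon_k\quad\text{for all }s\text{ with }u\le s\le n.\tag{2}$$
Such a pair exists, because (2) is vacuous for $u>n$. Define
$$A_{n,k}=\{x:\ell(h_{n,k}(x),h_{n,k+1}(x))>\alpha_k\}.$$

Given $\kappa_n\to\infty$, put $\kappa_n'=\min\{\kappa_n,\lfloor\log^{(r+1)}n\rfloor\}$. For each $k\le\kappa'_n$, run $n$ starts a detector for $(A_{n,k},\delta_k)$ at time $n$. Detector $k$ uses the same uniform variables in every run. The run retains the points retained by its detectors. It predicts with $h_{n,k}$, where $k$ is the least index of a detector that has already fired, or $k=\kappa'_n+1$ if none has.

A detector changes its state only at scale boundaries and at points it retains. Its state can therefore be recovered from $S_{n,t}$, as Definition 1 requires.

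**Theorem 7.** *This rule is optimistically universal. On every input, run $n$ makes at most $\kappa_n$ revisions and satisfies $N_n(T)\le C_r\log T\cdot\log^{(r)}T$, where $C_r$ depends only on $r$.*

**Proof.** The index of the predictor never increases, which bounds the revisions. For $T\ge n$ we have $\kappa_n'\le\log^{(r+1)}T$. Since $(\log^{(r+1)}T)^2=O(\log^{(r)}T)$, the bound on $N_n(T)$ follows.

Fix $\mathbb X\in\mathcal C_1$ and a target. By (H2), $\inf_{f\in\tilde{\mathcal F}}\hat\mu_{\mathbb X}(\ell(f,f^\star))=0$ almost surely. Condition on a sample path with this property. For each $k$, there is a first pair that satisfies (2) for all $n$, and each earlier pair fails for all large $n$. Hence $h_{n,k}$ is eventually a fixed function $h_k$ with $\hat\mu_{\mathbb X}(\ell(h_k,f^\star))\le\varepsilon_k$. Likewise, $A_{n,k}$ is eventually a fixed set $A_k$, and
$$\hat\mu_{\mathbb X}(A_k)\le c(\varepsilon_k+\varepsilon_{k+1})/\alpha_k<\delta_k .$$

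Let $k_n$ be the final index used by run $n$. Almost surely, the first part of Lemma 6 gives $k_n\to\infty$. The second part gives $\hat\mu_{\mathbb X}(A_{n,l})\le200r\delta_l$ for all $n$ and all $l<k_n$.

Fix $k$, and take $n$ so large that $k_n>k$ and $h_{n,k}=h_k$. For $x$ outside $\bigcup_{k\le l<k_n}A_{n,l}$, the relaxed triangle inequality yields
$$\ell(h_k(x),h_{n,k_n}(x))\le\sum_{l\ge k}c^{\,l-k+1}\alpha_l\le2^{1-k}.$$
The union has upper frequency at most $200r\cdot2^{1-k}$. Therefore
$$\hat{\mathcal L}_n=\hat\mu_{\mathbb X}(\ell(h_{n,k_n},f^\star))\le c\big(\varepsilon_k+2^{1-k}(1+200r\bar\ell)\big).$$
Let $n\to\infty$ and then $k\to\infty$. ∎

This proves sufficiency in Theorems 3 and 5. Sufficiency in Theorem 4 follows from (H1).

## 3. Basic Lemmas for the Lower Bounds

Call a rule *weakly universal* if $\hat{\mathcal L}_n\to0$ in probability for every $\mathbb X\in\mathcal C_1$ and every target. We prove the lower bounds for such rules.

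We begin with two reductions. By the Borel isomorphism theorem, we may take $\mathcal X=\{*\}\cup[0,1]$. We call $*$ the *blank* and write $\lambda$ for Lebesgue measure on $[0,1]$. Next, fix distinct $y_0,y_1\in\mathcal Y$, use only these labels, and round each prediction to the nearer one. A mistake after rounding implies a loss of at least $\ell(y_0,y_1)/(2c)$ before rounding, and rounding creates no revisions. So we may take $\mathcal Y=\{0,1\}$ with the 0-1 loss.

Let $U_1,U_2,\dots$ be i.i.d. with law $\lambda$. A *marked stream* consists of a sequence of marks $\sigma_t\in\{*,0,1\}$, independent of $\{U_t\}$, and points $X_t\in\{*,U_t\}$ such that $X_t=*$ whenever $\sigma_t=*$. All of these are jointly independent of $\xi$. The label is $Y_t=\sigma_t$ if $X_t\ne*$, and $Y_t=0$ otherwise. The stream is *admissible* if, for some fixed $b\in\{0,1\}$, the set $\{t:\sigma_t=1-b\}$ almost surely has density zero.

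**Lemma 8.** *An admissible stream is a mixture of streams $(\mathbb X,f^\star(\mathbb X))$ with $\mathbb X\in\mathcal C_1$. Consequently, on such a stream, a weakly universal rule has $\hat{\mathcal L}_n\to0$ in probability, and a rule with budget $q$ has $N_n(T)=O(q(T))$ almost surely.*

**Proof.** Condition on the marks and on the variables $U_t$ with $\sigma_t=1-b$. Let $f^\star$ equal $1-b$ on the countable set of their values, $b$ on the rest of $[0,1]$, and $0$ at $*$. The other $U_t$ remain i.i.d. uniform, so almost surely $Y_t=f^\star(X_t)$ for all $t$.

For a Borel set $A\subseteq[0,1]$,
$$\mathbf 1_A(X_t)\le\mathbf 1[\sigma_t=1-b]+\mathbf 1[\sigma_t=b]\,\mathbf 1_A(U_t).$$
The strong law gives $\hat\mu_{\mathbb X}(A)\le\lambda(A)$ almost surely. Any sequence $A_k\downarrow\emptyset$ eventually omits $*$, so the conditional process is in $\mathcal C_1$. The consequences follow by integration. ∎

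**Lemma 9.** *Let $B_1,\dots,B_k$ be events adapted to a filtration $\{\mathcal G_t\}$. Put $N=\sum_t\mathbf 1_{B_t}$ and $H=\sum_t\mathbb P(B_t\mid\mathcal G_{t-1})$. For $a\ge0$ and $x>0$,*
$$\mathbb P(N\le a,\ H\ge x)\le\frac{a+1}x,\qquad\mathbb P(N\le H-x)\le e^{-x^2/(2k)}.$$

**Proof.** Stop both sums when the count first exceeds $a$. The stopped sums have equal expectations, which are at most $a+1$. Markov's inequality gives the first bound. The second is Azuma's inequality. ∎

## 4. Nonexistence of Optimistically Universal Rules with Boundedly Many Revisions

A *word* is a finite deterministic sequence of marks. It generates data by setting $X_t=U_t$ at every non-blank mark. An extension $\tau$ of a word $\sigma$ is *$\theta$-sparse* if, for every $T$, at most $\theta T$ of its new marks in positions up to $T$ are non-blank. Let $\beta_{n,t}$ be the majority value of $g_{n,t}$ under $\lambda$, with ties resolved as 0.

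**Lemma 10.** *Fix a weakly universal rule and an infinite set $\mathcal N\subseteq\mathbb N$. Let $k\ge0$, $b\in\{0,1\}$ and $\theta,\varepsilon\in(0,1)$, and let $\sigma$ be a word. There are a $\theta$-sparse finite extension $\tau$ of $\sigma$ and an $n\in\mathcal N$, with $|\sigma|<n\le|\tau|$, such that the following holds. With probability at least $1-\varepsilon$, the sequence $(\beta_{n,t})_{n<t\le|\tau|}$ has an alternating subsequence of length $k$, ending in $b$ if $k\ge1$.*

**Proof.** For $k=0$, append blanks. Assume the claim for $k-1$, and put $a=\lceil2/\theta\rceil$. Extend $\sigma$ to an infinite sequence by taking two steps for each $l=1,2,\dots$

1. Apply the claim for $k-1$ to the current word, with parameters $1-b$, $\theta2^{-l-1}$ and $\varepsilon/2$. Let $n_l$ be the resulting training size.
2. Double the length of the word, writing $b$ in the new positions divisible by $a$ and $*$ in the others.

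Up to time $T$, the first steps with $l\ge l_0$ contribute at most $\theta2^{-l_0}T$ non-blank marks, and the second steps contribute at most $\theta T/2$. So the infinite extension is $\theta$-sparse, and its marks $1-b$ have density zero. By Lemma 8, $\hat{\mathcal L}_{n_l}\to0$ in probability.

Suppose that $\beta_{n,t}=1-b$ for all large $t$. Then at every late non-blank position written by a second step, run $n$ errs with conditional probability at least $1/2$. By Azuma's inequality and the Borel–Cantelli lemma, $\hat{\mathcal L}_n\ge1/(4a)$ almost surely on this event. Hence, for some $l$, with probability greater than $1-\varepsilon/2$ we have $\beta_{n_l,t}=b$ infinitely often.

Truncate the sequence so late that, with probability at least $1-\varepsilon/2$, one such $t$ falls after the first step of round $l$ and before the truncation. This value extends the alternating subsequence supplied by that step. ∎

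**Proof of Theorem 5.** Only necessity remains. If $\kappa_n\not\to\infty$, then $\kappa_n\le\kappa$ on an infinite set $\mathcal N$, for some integer $\kappa$. Apply Lemma 10 with $k=\kappa+2$. With positive probability, some run $n\in\mathcal N$ makes at least $\kappa+1$ revisions. ∎

## 5. Nonexistence of Optimistically Universal Rules below the Thresholds

Both remaining lower bounds use stretches of data on which a run makes many mistakes, but which leave almost no trace in its state. Section 5.1 shows that such stretches can be combined to defeat the rule. Sections 5.2 and 5.3 construct them.

### 5.1 A Diagonal Argument

Fix integers $1=J_1<J_2<\cdots$ with $J_i\ge2J_{i-1}$, and let $T_i=2^{J_i}$. For $i\ge2$, *block* $i$ is the set of times in $(T_{i-1},T_i]$. It consists of the scales $J_{i-1}<j\le J_i$. The first two marks of every stream are blank.

An *attack* is a pair $(\theta,b)$, with *intensity* $\theta\in\{1/2,1/3,\dots\}$ and *label* $b\in\{0,1\}$. A *script* $s$ declares each block $i$ to be either *idle* or attacked with an intensity $\theta\ge1/i$. It is *finite* if it has finitely many attacks. For finite $s$, let $n(s)$ be the end of the last attacked block, or $T_1$ if there is none. Write $s[i,\theta,b]$ for $s$ with the attack $(\theta,b)$ added in a later block $i$.

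A *scheme* assigns a marked stream to each script, subject to two requirements.

- **(S1)** The law of the stream up to time $T_i$ depends only on the script up to block $i$.
- **(S2)** If, for some $b$, the attacks with label $1-b$ are finite in number or have intensities tending to zero, then the stream is admissible.

Let $\mathbb P_s$ be the joint law of this stream and the seed. Let $F(n,i,\theta)$ be the event that, for some $T$ in block $i$, run $n$ makes at least $\theta T/5$ mistakes by time $T$.

**Lemma 11.** *Fix a rule and a scheme. Suppose numbers $\pi_i(s,n,b)\in[0,1]$ are given for all finite scripts $s$, all $n\le n(s)$, both labels $b$, and all blocks $i$ after time $n(s)$. Suppose that, for all fixed $s,n,b,b',\theta$:*

- **(P1)** $\pi_i(s,n,0)+\pi_i(s,n,1)\ge1$.
- **(P2)** $\sup_{i'>i}\big|\pi_{i'}(s[i,\theta,b'],n,b)-\pi_{i'}(s,n,b)\big|\to0$ *as* $i\to\infty$.
- **(P3)** $\mathbb P_{s[i,\theta,b]}(F(n,i,\theta))\ge\pi_i(s,n,b)-o(1)$ *as* $i\to\infty$.

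*Then the rule is not weakly universal.*

**Proof.** We build a script in rounds, starting with no attacks. At the start of round $k$, with current script $s$, put $n_k=n(s)$. Use (P1) to choose $b_k$ with $\limsup_i\pi_i(s,n_k,b_k)\ge1/2$. As $s$ grows, we maintain
$$\limsup_{i\to\infty}\pi_i(s,n_{k'},b_{k'})>1/3\quad\text{for all }k'\le k.\tag{3}$$
Set $\theta_k=1/2$ if $b_k=0$. Otherwise set $\theta_k=1/(2+z_k)$, where $z_k=|\{k'\le k:b_{k'}=0\}|$.

For each $k'\le k$ with $b_{k'}=b_k$, in turn, add one attack $(\theta_k,b_k)$ in a block $i$ chosen as follows. By (P2), every sufficiently large $i$ preserves the finitely many strict inequalities (3). By (3) and (P3), there are arbitrarily large $i$ for which the new script gives $F(n_{k'},i,\theta_k)$ probability at least $1/4$. Choose $i$ with both properties. Each round adds an attack, so $n_k\to\infty$. By (S1), later additions do not change these probabilities.

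Consider the limiting script. If $b_k=0$ infinitely often, the attacks with label 1 have intensities tending to zero or are finite in number. Each run $n_k$ with $b_k=0$ is then attacked infinitely often at intensity $1/2$. If $b_k=0$ only finitely often, there are finitely many attacks with label 0, and $\theta_k$ is eventually constant. Each run $n_k$ with $b_k=1$ is then attacked infinitely often at that intensity.

In either case the stream is admissible. Moreover, there is a single $\theta$ such that, for infinitely many $n$, infinitely many of the events $F(n,i,\theta)$ have probability at least $1/4$. For these $n$, Fatou's lemma gives $\mathbb P(\hat{\mathcal L}_n\ge\theta/5)\ge1/4$. By Lemma 8, the rule is not weakly universal. ∎

Both constructions use the following notation. For a given run $n$, let
$$e_t(b)=\lambda\{x:g_{n,t}(x)\ne b\},\qquad E_j^b=\Big\{\sum_{t\in I_j}e_t(b)\ge|I_j|/2\Big\}.$$
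At least one of $E_j^0$ and $E_j^1$ always occurs. Let $\nu_p$ be the law that gives mass $1-p$ to $*$ and equals $p\lambda$ on $[0,1]$. For $i\ge2$,
$$\nu_p\le i\,\nu_{p'}\quad\text{for all }p,p'\in[1/i,1/2].\tag{4}$$
The *cost* of time $t$ to run $n$ is $\mathbf 1[X_t\in R_{n,t}]+\nu_{1/2}(R_{n,t})$. It is a function of $S_{n,t}$.

**Lemma 12.** *Let the rule have budget $q$, let $s$ be finite, and fix $n$. Suppose that in each idle block $i$, the conditional law of $X_t$ given the seed and the earlier data is $\nu_p$ for some $p\in[1/i,1/2]$. Then, with $\mathbb P_s$-probability tending to one, the total cost of block $i$ to run $n$ is at most $i^2q(T_i)$.*

**Proof.** Let $N$ count the retentions in block $i$, and let $H$ be the sum of their conditional probabilities. By (4), the cost is at most $N+iH$. By (S2) and Lemma 8, $N\le\sqrt i\,q(T_i)$ with probability tending to one. Lemma 9 then gives $H\le i\,q(T_i)/2$ with probability tending to one. ∎

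### 5.2 Deterministic Retention

When retention is deterministic, the stream can simulate the rule and avoid its retention sets.

**Proof of Theorem 4.** Let a rule have deterministic retention and budget $q$, where $\liminf q(T)/T=0$. Since $q$ is nondecreasing, we can choose the $J_i$ so that $q(T_i)\le T_i/i^3$.

In an idle block $i$, each time is independently a *background* time with probability $1/i$. A background time has $\sigma_t=0$ and $X_t=U_t$. The other times have $\sigma_t=X_t=*$.

Now suppose block $i$ carries the attack $(\theta,b)$, and let $s$ be the finite script formed by the earlier attacks. Generate background times as before. In addition, give each non-background time in the last scale $I_{J_i}$ the mark $b$, independently with probability $\theta$. At such a time, set $X_t=U_t$ if neither $*$ nor $U_t$ belongs to $\bigcup_{n\le n(s)}R_{n,t}$, and set $X_t=*$ otherwise. The retention sets do not depend on $\xi$, so this is a marked stream. (S1) is clear, and (S2) follows from the strong law.

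Couple $\mathbb P_s$ and $\mathbb P_{s[i,\theta,b]}$ by using the same seed, background times and $U_t$. By induction on $t$, each run $n\le n(s)$ has the same state under both: where the two streams differ, it retains neither point. Thus
$$\pi_i(s,n,b)=\mathbb P_s(E^b_{J_i})$$
satisfies (P1) and (P2).

Under the attack, the conditional probability that run $n$ errs at a time $t\in I_{J_i}$ is at least
$$\Big(1-\frac1i\Big)\theta\Big(e_t(b)-2\sum_{n'\le n(s)}\nu_{1/2}(R_{n',t})\Big).$$
Here we used $2\nu_{1/2}(R)=\mathbf 1[*\in R]+\lambda(R)$. By the coupling and Lemma 12, with probability at least $\pi_i(s,n,b)-o(1)$ these bounds sum to at least
$$(1-1/i)\,\theta T_i\,\big(1/4-2n(s)/i\big).$$
Azuma's inequality now gives (P3), and Lemma 11 applies. ∎

### 5.3 General Rules

A randomized rule will retain some points of an attack. We therefore fill the idle blocks with short imitations of attacks, whose total density is zero. A rule that stays within its budget on these imitations must spend very little on a real burst (Lemma 14). It then cannot detect a moderate number of bursts (Lemma 15). That number is still large enough for a weak burst to resemble a strong one at least once, which makes the attack work at every intensity.

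**Parameters.** Fix a rule with budget $q$, and suppose that (1) fails. For a given $i\ge2$, let $\Phi(x)=e^{5ix}$ and let $\Psi$ be the $i$-fold iterate of $\Phi$. For an integer $J$, define
$$v=i^3\log^{(4i+6)}J,\qquad m=\Psi(v),\qquad K=\Phi(m),\qquad m'=\Psi(K),\qquad\Lambda=\Phi(m').$$
For large $x$, we have $\Phi(x)\le2^{2^x}$ and $i^3x\le2^x$. Since $\Lambda$ results from $2i+2$ applications of $\Phi$ to $v$, it follows that $\Lambda\le\log J$ for all large $J$.

Because (1) fails for $r=4i+7$ and $q$ is nondecreasing, there are arbitrarily large $J$ with $q(2^J)\le J\log^{(4i+6)}J$. Choose $J_i\ge2J_{i-1}$ with both properties. Let $d=J_i-J_{i-1}\ge J_i/2$ be the number of scales in block $i$. Suppressing the dependence on $i$, we have
$$i^3\le v\le m\le K\le m'\le\Lambda\le d,\qquad i^2q(T_i)\le vd,\qquad\Lambda^4/d\to0.\tag{5}$$

**The scheme.** Each scale of block $i$ has at least $i$ times. Split it into $i$ consecutive *segments*, whose lengths differ by at most one. A scale will be of one of two kinds. In both, the points are independent given the type of the scale, and $X_t=U_t$ at every non-blank mark.

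- A *decoy of type* $(l,\theta)$ has law $\nu_\theta$ on segment $l$ and law $\nu_{1/i}$ elsewhere. Its non-blank marks are 0.
- A *burst of type* $(\theta,b)$ has law $\nu_\theta$ throughout. Its non-blank marks are $b$.

In an idle block, the scales are independent decoys, with types uniform on $\{1,\dots,i\}\times\{1/2,\dots,1/i\}$. Under the attack $(\theta,b)$, each scale is independently a burst of type $(\theta,b)$ with probability $\rho=K/d$, and otherwise a decoy of uniform type. Different blocks are independent.

(S1) is clear. In any decoy, the expected fraction of non-blank marks is at most $2/i$. So (S2) follows from the strong law, applied conditionally on the types of all scales. The hypothesis of Lemma 12 also holds, since a mixture of the laws $\nu_p$ has the same form.

Fix a finite script $s$, a run $n\le n(s)$ and an intensity $\theta$. Consider blocks $i\ge1/\theta$ after time $n(s)$. All sums over $j$ below range over the scales of block $i$.

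The *record* of an interval is the list of entries the run appends during it. Given the state at the start of scale $j$, let $P_j^{l,\theta}$ and $Q_j^\theta$ be the laws of its record under a decoy of type $(l,\theta)$ and a burst of intensity $\theta$. Let $P_j$ be the average of the decoy laws. These are random measures, determined by that state. They do not depend on the labels in the scale, which the run never sees. Let $C_{j,l}$ be the cost of the first $l$ segments, and put $C_j=C_{j,i}$.

**Lemma 13.** *Fix the state at the start of an interval. Let $Q$ and $P$ be the laws of its record under independent points with laws $\nu_{p_t}$ and $\nu_{p_t'}$, where $p_t,p'_t\in[1/i,1/2]$. Then $dQ/dP\le e^{4iC}$, where $C$ is the cost of the interval.*

**Proof.** The density is a product of conditional densities, one for each time. By (4), each is at most $i\le e^i$. This gives the required bound at times of cost at least $1/4$. At any other time, nothing is retained and the cost is $h=\nu_{1/2}(R_{n,t})<1/4$. Since $\nu_{p'_t}\le2\nu_{1/2}$, the conditional density is then
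$$\frac{1-\nu_{p_t}(R_{n,t})}{1-\nu_{p'_t}(R_{n,t})}\le\frac1{1-2h}\le e^{4h}.\qquad∎$$

The next lemma transfers the budget from decoys to bursts, at the price of one exponential per segment.

**Lemma 14.** *As $i\to\infty$, in $\mathbb P_s$-probability,*
$$\frac1d\sum_jQ_j^\theta(C_j>m)\to0\qquad\text{and}\qquad\frac Kd\sum_jQ^\theta_j(C_j>m')\to0.$$

**Proof.** Let $G_j$ be the event that the scales of block $i$ before $j$ have total cost at most $vd$. By Lemma 12 and (5), all the $G_j$ hold with probability tending to one.

Let $0<y\le vd$. At most $vd/y+1$ indices $j$ satisfy both $G_j$ and $C_j>y$. Since $G_j$ is determined by the state at the start of scale $j$,
$$\mathbb E_s\sum_j\mathbf 1_{G_j}P_j(C_j>y)\le2vd/y.\tag{6}$$

Take $x\in\{v,K\}$, and put $x_0=x$ and $x_l=\Phi(x_{l-1})$. Then $x_i=\Psi(x)\le vd$. Since $C_{j,0}=0$, the event $\{C_j>x_i\}$ is covered by the events
$$B_l=\{C_{j,l-1}\le x_{l-1},\ C_{j,l}>x_l\},\qquad1\le l\le i.$$
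The event $B_l$ depends only on the record of the first $l$ segments. Given the record of the first $l-1$ segments, the laws $Q_j^\theta$ and $P_j^{l,\theta}$ agree on segment $l$. Applying Lemma 13 to the first $l-1$ segments therefore gives
$$Q_j^\theta(B_l)\le e^{4ix_{l-1}}P_j^{l,\theta}(B_l)\le i^2e^{4ix_{l-1}}P_j(C_j>x_l).$$
The last step holds because there are at most $i^2$ types of decoy. Using (6) and $x_l=e^{5ix_{l-1}}$, we obtain
$$\mathbb E_s\,\frac1d\sum_j\mathbf 1_{G_j}Q_j^\theta(C_j>\Psi(x))\le\sum_{l=1}^i2i^2v\,e^{-ix_{l-1}}\le2x^2e^{-2x}\le e^{-x},$$
since $x\ge v\ge i^3\ge8$. Both $e^{-v}$ and $Ke^{-K}$ tend to zero, which proves the lemma. ∎

**Lemma 15.** *For either label $b$, the total variation distance between the laws of $S_{n,T_i}$ under $\mathbb P_s$ and $\mathbb P_{s[i,\theta,b]}$ tends to zero.*

**Proof.** Averaging Lemma 13 over the decoy types shows that $L_j=dQ_j^\theta/dP_j$ satisfies $L_j\le e^{4iC_j}$. The state at the start of block $i$ has the same law under both scripts. The density of the second law of $S_{n,T_i}$ with respect to the first is thus
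$$Z=\prod_j(1-\rho+\rho L_j).$$

Put $a_j=\rho\,(L_j\mathbf 1[C_j\le m']-1)$. Then $|a_j|\le\rho\Lambda\le\Lambda^2/d$, which is at most $1/2$ for large $i$. Hence
$$\ln Z\ge\sum_j\ln(1+a_j)\ge\sum_ja_j-\sum_ja_j^2\ge\sum_ja_j-\Lambda^4/d.$$

Under $\mathbb P_s$, the conditional mean of $a_j$ given the state at the start of scale $j$ is $-\rho\,Q_j^\theta(C_j>m')$. By Lemma 14, the sum of these means tends to zero in probability. The centered sum is a martingale with variance at most $\Lambda^4/d$. By (5), $(1-Z)_+\to0$ in probability. The total variation distance equals $\mathbb E_s(1-Z)_+$, so it tends to zero. ∎

**Proof of Theorem 3.** Only necessity remains. We verify the hypotheses of Lemma 11 for
$$\pi_i(s,n,b)=\mathbb E_s[D],\qquad D=\frac1d\sum_jQ_j^{1/2}(E_j^b).$$

(P1) holds because one of $E_j^0$ and $E_j^1$ always occurs.

For (P2), let $i'>i$. The variable whose mean defines $\pi_{i'}$ is a $[0,1]$-valued function of $S_{n,T_i}$ and the points after block $i$. Under both $s$ and $s[i,\theta,b']$, those points are independent of $S_{n,T_i}$ and have the same law. So the difference in (P2) is at most the distance in Lemma 15, uniformly in $i'$.

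For (P3), put $H=\rho\sum_jQ_j^\theta(E_j^b)$. Lemma 13, applied to $Q_j^{1/2}$ and $Q_j^\theta$, gives
$$H\ge\rho e^{-4im}\sum_jQ_j^{1/2}\big(E_j^b\cap\{C_j\le m\}\big)\ge e^{im}\Big(D-\frac1d\sum_jQ_j^{1/2}(C_j>m)\Big).$$
Fix $\varepsilon>0$. Since $0\le D\le1$, we have $\mathbb P_s(D>\varepsilon)\ge\pi_i(s,n,b)-\varepsilon$. Lemma 14 at intensity $1/2$ then implies
$$\mathbb P_s\big(H\ge\varepsilon e^{im}/2\big)\ge\pi_i(s,n,b)-\varepsilon-o(1).$$
The state $S_{n,T_i}$ determines all earlier states, and so determines $H$. By Lemma 15, the same bound holds under $\mathbb P_{s[i,\theta,b]}$.

Under this latter law, $\rho\,Q_j^\theta(E_j^b)$ is the conditional probability, given the seed and all earlier scales, that scale $j$ is a burst and $E_j^b$ occurs. Apply Lemma 9 with $a=0$, noting that $e^{im}\to\infty$. With probability at least $\pi_i(s,n,b)-\varepsilon-o(1)$, some scale $j$ of the block is a burst in which $E_j^b$ occurs.

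During a burst, the run errs at time $t$ with conditional probability at least $\theta e_t(b)$. By Azuma's inequality, the probability that some burst scale $j$ of block $i$ has fewer than $\theta\sum_{t\in I_j}e_t(b)-\theta|I_j|/10$ mistakes is at most
$$\sum_j e^{-\theta^2|I_j|/200}=o(1).$$
Outside this event, a burst in which $E_j^b$ occurs contains at least $2\theta|I_j|/5=\theta2^j/5$ mistakes, so $F(n,i,\theta)$ holds. As $\varepsilon$ was arbitrary, (P3) follows. By Lemma 11, the rule is not weakly universal. ∎

## 6. Extensions

### 6.1 Weak Consistency and a Known Dominating Measure

The upper bounds give almost sure convergence, and the lower bounds exclude convergence in probability. Theorems 3–5 therefore hold unchanged for weak consistency.

The proof of Lemma 8 produces only processes satisfying $\hat\mu_{\mathbb X}(A)\le\lambda(A)+\mathbf 1[*\in A]$ almost surely for each $A$, and only targets that are constant off a countable set. The lower bounds thus persist when the learner knows a dominating measure and knows that the target has this form.

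### 6.2 Convergent Relative Frequencies

Let $\mathrm{CRF}$ be the class of processes under which the relative frequency of each Borel set converges almost surely. It contains all stationary processes and is contained in $\mathcal C_1$ (Hanneke, 2021, Theorem 18). On this class the threshold (1) disappears.

**Theorem 16.** *For every unbounded nondecreasing $q$, some rule with budget $q$ is strongly universally consistent under every process in $\mathrm{CRF}$.*

**Proof.** Choose $j_1<j_2<\cdots$ with $q(2^{j_a-1})\ge a^2$. Modify the detector to work only in the scales $j_a$. In scale $j_a$ it has a single stage, with quota $a$ and acceptance probability $\min\{1,a/(e^3\delta2^{j_a})\}$, and it fires only on completing that stage. It retains at most $q(T)$ points by time $T$.

The first part of Lemma 6 still holds, since the completion probabilities are eventually at most $e^{-2a}$. The second part holds with $r=1$ for any set whose frequency converges. Indeed, a limit above $200\delta$ puts more than $2e^3\delta2^j$ points of the set in every large scale $j$. The sets $A_{n,k}$ range over a fixed countable family, so almost surely all their frequencies converge. The consistency proof of Theorem 7 now applies. ∎

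## 7. Open Problems

- What is the threshold if the retained times must be chosen, possibly at random, before any test data are seen?
- How many bits of rewritable memory, beyond the training data, the seed and the clock, does an optimistically universal rule need?
- Can a rule be universally consistent under all stationary processes while each run retains only finitely many test points?

## References

T. Adams and A. Nobel. On density estimation from ergodic processes. *Annals of Probability*, 26, 1998.

A. Agarwal, S. Agarwal, S. Assadi, and S. Khanna. Learning with limited rounds of adaptivity: coin tossing, multi-armed bandits, and ranking from pairwise comparisons. *COLT*, 2017.

M. Blanchard. Universal online learning: an optimistically universal learning rule. *COLT*, 2022.

M. Blanchard, R. Cosson, and S. Hanneke. Universal online learning with unbounded losses: memory is all you need. *ALT*, 2022.

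M. Blanchard, S. Hanneke, and P. Jaillet. Adversarial rewards in universal learning for contextual bandits. arXiv:2302.07186, 2023.

M. Blanchard and P. Jaillet. Universal regression with adversarial responses. *Annals of Statistics*, 51, 2023.

L. Blum and M. Blum. Toward a mathematical theory of inductive inference. *Information and Control*, 28, 1975.

J. Case and C. Smith. Comparison of identification criteria for machine inductive inference. *Theoretical Computer Science*, 25, 1983.

S. Hanneke. Learning whenever learning is possible: universal learning under general stochastic processes. *Journal of Machine Learning Research*, 22, 2021. arXiv:1706.01418.

S. Hanneke and H. Wang. A theory of optimistically universal online learnability for general concept classes. *NeurIPS*, 2024.

Yu. Ingster. Some problems of hypothesis testing leading to infinitely divisible distributions. *Mathematical Methods of Statistics*, 6, 1997.

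R. Jayaram, D. Woodruff, and S. Zhou. Streaming algorithms with few state changes. arXiv:2406.06821, 2024.

O. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications*, 35, 1991.

R. Morris. Counting large numbers of events in small registers. *Communications of the ACM*, 21, 1978.

J. Nelson and H. Yu. Optimal bounds for approximate counting. *PODS*, 2022.

A. Nobel. Limits to classification and regression estimation from ergodic processes. *Annals of Statistics*, 27, 1999.

Z. Zhou, M. Yang, S.-Y. Tian, K.-Y. Yu, L.-Z. Guo, and Y.-F. Li. On the learnability of test-time adaptation: a recovery complexity perspective. arXiv:2605.28057, 2026.
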